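# A Short Proof of Asymptotic Optimality for Correlated Hazard Rate Twisting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridder and Rubinstein used a minimum cross-entropy (MinxEnt) program to construct an importance sampling density for the tail of a sum of a fixed number of i.i.d. positive random variables with a density. Their main theorem says that the estimator is asymptotically optimal when the increments are subexponential and have a concave cumulative hazard function. We derive this theorem from a single convexity inequality. The proof needs no estimate of how the Lagrange multiplier varies with the level, and no tail asymptotics for the sum. It gives an explicit almost sure bound on the estimator, and shows that either subexponentiality or concavity is enough by itself. It also avoids a differential inequality used in the original proof, to which we give a counter example.

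**keywords:** minimum cross-entropy, rare events, importance sampling, hazard rate twisting, asymptotic optimality.

## 1 Introduction

This paper concerns importance sampling for the rare-event probability

$$\ell(\gamma) \stackrel{\text{def}}{=} P_h(S>\gamma), \qquad S=X_1+\dots+X_n,$$

where $n$ is fixed, $\gamma\to\infty$, and the vector $\mathbf X=(X_1,\dots,X_n)$ of i.i.d. positive increments has joint density $h$. One samples $\mathbf X$ from another density $f$ and estimates $\ell(\gamma)$ by the average $\bar Y(\gamma)$ of $k$ copies of

$$Y(\gamma)=\frac{h(\mathbf X)}{f(\mathbf X)}\,1\{S>\gamma\}.$$

If $f$ is positive wherever $h$ is, then $E_f[\bar Y(\gamma)]=\ell(\gamma)$. The estimator is *asymptotically optimal* if

$$\lim_{\gamma\to\infty}\frac{\log E_f[\bar Y^2(\gamma)]}{\log E_f[\bar Y(\gamma)]}=2. \tag{1}$$

For heavy tails, several choices of $f$ are built from the cumulative hazard function $Q(x)=-\log P_h(X_1>x)$. Juneja and Shahabuddin [6] introduced hazard rate twisting, which reweights $h$ by $\exp(\theta\sum_j Q(X_j))$. Huang and Shahabuddin [5] developed the view that this is exponential twisting of the variables $Q(X_j)$. Ben Rached et al. [1] treated non-identical increments by bounding the likelihood ratio on the rare event and minimizing the bound over $\theta$. For these product densities, the normalizing constant and a good value of $\theta$ are given by formulas.

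Ridder and Rubinstein [7] reweight $h$ by $\exp(\lambda Q(S))$ instead. The multiplier $\lambda$ is determined by the constraint $E_f[Q(S)]=\rho Q(\gamma)$, for a fixed $0<\rho<1$. Their Theorem 1 asserts (1) for subexponential increments with concave $Q$. The difficulty is that neither $\lambda$ nor the normalizing constant $c(\lambda)$ is explicit. Their proof, the only one known to us, first bounds $c$ and then proceeds in four steps:

1. it bounds the derivative $(\log c)'$ from both sides;
2. it deduces that $\lambda\to1$;
3. it deduces that $\log c(\lambda)=o(Q(\gamma))$;
4. it combines these limits with the subexponential asymptotics of $\ell(\gamma)$.

We need none of these steps. The constraint says that $\lambda$ minimizes the function

$$\theta\mapsto c(\theta)^{1/\rho}e^{-\theta Q(\gamma)},$$

and the value of this function at $\lambda$ is an upper bound for $Y(\gamma)$. So we may replace the unknown $\lambda$ in that bound by any convenient $\theta$.

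For $\rho=1$ this is the classical fact that the twist which moves the mean to the level minimizes the Chernoff bound; see [2] or [1, equations (18)–(19)]. What we add is that the power $1/\rho$ makes the same fact available for the multiplier of [7]. The elementary bounds on $c$ are those of [7], and we reprove them. Taking $1-\theta$ of order $1/|\log\ell(\gamma)|$ goes back to [6], and the comparison $\ell(\gamma)\ge P_h(X_1>\gamma)$ is used for the same purpose in [1].

Section 2 recalls the MinxEnt program. Section 3 contains the proof, followed by a variant that does not assume concavity. Section 4 concludes. Appendix A, which the proofs do not use, shows that the lower bound in step 1 above can fail.

## 2 The minimum cross-entropy program

Write $\mathcal D_{\rm KL}(g|h)=\int g\log(g/h)\,d\mathbf x$ for the Kullback-Leibler divergence. For a statistic $w(\mathbf X)\ge0$ and a number $\zeta$, the MinxEnt program with one moment constraint is

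$$\inf_{g\ge0}\Big\{\mathcal D_{\rm KL}(g|h):\ \int g(\mathbf x)\,d\mathbf x=1,\ \ E_g[w(\mathbf X)]=\zeta\Big\}. \tag{2}$$

Put

$$c(\theta)\stackrel{\text{def}}{=}E_h\big[e^{\theta w(\mathbf X)}\big],\qquad \psi(\theta)\stackrel{\text{def}}{=}\log c(\theta).$$

Like every cumulant generating function, $\psi$ is smooth and convex on any open interval where it is finite. On such an interval, $\psi'(\theta)$ is the mean of $w(\mathbf X)$ under the density $he^{\theta w}/c(\theta)$. Thus, if $\psi'(\lambda)=\zeta$, the density

$$f(\mathbf x)=h(\mathbf x)\exp\big(\lambda w(\mathbf x)-\psi(\lambda)\big) \tag{3}$$

is feasible. It is the unique solution of (2), by the usual argument [3]: every feasible $g$ satisfies $\mathcal D_{\rm KL}(g|h)=\mathcal D_{\rm KL}(g|f)+\lambda\zeta-\psi(\lambda)$, and $\mathcal D_{\rm KL}(g|f)>0$ unless $g=f$ almost everywhere.

## 3 MinxEnt and heavy-tailed sums

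Let the increments be distributed as $X$, a random variable with a density and with $P(X>x)>0$ for all $x$. The last condition just says that $Q$ is finite. The theorem of [7] is stated under all three of the following hypotheses.

**Assumption 1.**

- A. $P(X>0)=1$.
- B. $X$ is subexponential; in particular $\ell(x)/P(X>x)\to n$ as $x\to\infty$.
- C. $Q$ is concave on $[0,\infty)$.

Under A, the function $Q$ is nondecreasing, $Q(0)=0$, and $Q(x)\to\infty$ as $x\to\infty$. Since $X$ has a continuous distribution, $e^{-Q(X)}$ is uniform on $(0,1)$, that is, $Q(X)$ is standard exponential.

Fix $0<\rho\le1$. The *correlated hazard rate twisted density* is the solution of (2) for $w(\mathbf X)=Q(S)$ and $\zeta=\rho Q(\gamma)$. It is given by (3), with $\lambda$ solving

$$\psi'(\lambda)=\rho Q(\gamma). \tag{4}$$

### 3.1 Asymptotic optimality

We first check that this density exists.

**Lemma 1.** *Assume A and C. Then*

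$$\frac1{1-\theta}\le c(\theta)\le\frac1{(1-\theta)^n}\qquad(0\le\theta<1), \tag{5}$$

*and (4) has a solution $\lambda\in[0,1)$ whenever $\rho Q(\gamma)\ge n$.*

*Proof.* Concavity and $Q(0)=0$ give $Q(X_j)\ge (X_j/S)\,Q(S)$. Summing over $j$, and using monotonicity for the lower bound, we get

$$Q(X_1)\le Q(S)\le Q(X_1)+\dots+Q(X_n).$$

Under $h$ the $Q(X_j)$ are independent standard exponentials. This gives (5), and also $\psi'(0)=E_h[Q(S)]\le n$. By (5), $\psi$ is finite on $(-\infty,1)$ and tends to infinity at $1$. So the continuous function $\psi'$ is unbounded above on $[0,1)$, and takes every value in $[n,\infty)$ there. $\square$

The next result contains Theorem 1 of [7].

**Theorem 1.** *Assume A and C, and let $f$ be the correlated hazard rate twisted density with fixed $0<\rho\le1$. Write $\ell=\ell(\gamma)$ and $L=-\log\ell$. If $\gamma$ is so large that $\rho Q(\gamma)\ge n$ and $L\ge1$, then for every sample size $k$*

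$$\bar Y(\gamma)\le e\,L^{n/\rho}\,\ell\qquad\text{almost surely.} \tag{6}$$

*Consequently $\bar Y(\gamma)$ is asymptotically optimal.*

*Proof.* The convex function $\theta\mapsto\psi(\theta)/\rho-\theta Q(\gamma)$ has derivative zero at $\lambda$, by (4), so it is minimal there. Also $\psi(\lambda)\ge0$, because $\lambda\ge0$. Hence on the event $\{S>\gamma\}$, for every $0\le\theta<1$,

$$\log Y(\gamma)=\psi(\lambda)-\lambda Q(S)\ \le\ \frac{\psi(\lambda)}{\rho}-\lambda Q(\gamma)\ \le\ \frac{\psi(\theta)}{\rho}-\theta Q(\gamma). \tag{7}$$

Off this event $Y(\gamma)=0$. Since $e^{-Q(\gamma)}=P_h(X_1>\gamma)\le\ell$, we obtain

$$Y(\gamma)\le c(\theta)^{1/\rho}\,\ell^{\,\theta}. \tag{8}$$

Take $\theta=1-1/L$. Then $\ell^{\,\theta}=e\ell$, and $c(\theta)\le L^n$ by (5). Averaging over the $k$ samples gives (6).

As $\bar Y(\gamma)$ is nonnegative with mean $\ell$, it follows that

$$\ell^2\le E_f[\bar Y^2(\gamma)]\le e\,L^{n/\rho}\,\ell^2.$$

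Take logarithms and divide by $\log\ell=-L$:

$$2-\frac{1+(n/\rho)\log L}{L}\ \le\ \frac{\log E_f[\bar Y^2(\gamma)]}{\log E_f[\bar Y(\gamma)]}\ \le\ 2.$$

Since $L\to\infty$ as $\gamma\to\infty$, this proves (1). $\square$

This completes the proof of the theorem of Ridder and Rubinstein. We make two remarks.

- The limits in steps 2 and 3 of the original proof are by-products. The last inequality in (7), with $\theta=1-1/Q(\gamma)$, gives
$$\frac{\psi(\lambda)}{\rho}+(1-\lambda)Q(\gamma)\le1+\frac n\rho\log Q(\gamma).$$
Both terms on the left are nonnegative, so $\lambda\to1$ and $\log c(\lambda)=O(\log Q(\gamma))$.
- The $k$ samples need not be independent, provided each has density $f$. The theorem therefore also applies to the Gibbs sampler of [7] if it is started in stationarity.

### 3.2 Increments without a concave hazard function

The Lognormal distribution, one of the examples in [7], is subexponential [4] but does not satisfy C on the whole half-line. Indeed, it has $Q(x)/x\to0$ as $x\downarrow0$, whereas C would make this positive ratio nonincreasing. To cover it, we only need another upper bound on $c$.

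**Theorem 2.** *Assume A and B, and fix $0<\rho\le1$. Then $K=\sup_{x\ge0}\ell(x)/P(X>x)$ is finite. For all sufficiently large $\gamma$ the correlated hazard rate twisted density exists and, in the notation of Theorem 1,*

$$\bar Y(\gamma)\le e\,(KL)^{1/\rho}\,\ell\qquad\text{almost surely.}$$

*Consequently $\bar Y(\gamma)$ is asymptotically optimal.*

*Proof.* The ratio defining $K$ is at least $1$, is bounded on bounded intervals, and converges by B. So $1\le K<\infty$, and $e^{Q(x)}\le K/\ell(x)$ for all $x\ge0$. Under $h$, the variable $\ell(S)$ is uniform on $(0,1)$, because $\ell(\cdot)$ is the continuous tail function of $S$. Therefore

$$c(\theta)\le K^\theta E_h\big[\ell(S)^{-\theta}\big]\le\frac K{1-\theta}\qquad(0\le\theta<1). \tag{9}$$

The lower bound in (5) did not use C. So, as in Lemma 1, equation (4) has a solution in $[0,1)$ once $\rho Q(\gamma)\ge\psi'(0)$. Inequality (8) holds as before, and for $\theta=1-1/L$ we now have $c(\theta)\le KL$. The proof of Theorem 1 then goes through with $KL$ in place of $L^n$. $\square$

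## 4 Conclusion

For a fixed number of i.i.d. positive increments that are subexponential or have a concave cumulative hazard function, correlated hazard rate twisting is asymptotically optimal for a simple reason. The MinxEnt constraint selects the multiplier that minimizes an upper bound on the likelihood ratio, so one trial value is enough to control the estimator. Like the theorem of [7], our results concern the statistical error. They do not address the cost of computing $\lambda$ and $c(\lambda)$, or of sampling from $f$.

## References

[1] Ben Rached N., F. Benkhelifa, A. Kammoun, M.-S. Alouini and R. Tempone, A fast simulation method for the sum of subexponential distributions, arXiv:1406.4689, 2014.

[2] Bucklew J.A., *Introduction to Rare Event Simulation*, Springer, 2004.

[3] Csiszár I., I-divergence geometry of probability distributions and minimization problems, *Annals of Probability*, 3, 146–158, 1975.

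[4] Embrechts P., C. Klüppelberg and T. Mikosch, *Modelling Extremal Events for Insurance and Finance*, Springer, 1997.

[5] Huang Z. and P. Shahabuddin, Rare-event, heavy-tailed simulations using hazard function transformations, with applications to value-at-risk, *Proceedings of the 2003 Winter Simulation Conference*, 2003.

[6] Juneja S. and P. Shahabuddin, Simulating heavy tailed processes using delayed hazard rate twisting, *ACM Transactions on Modeling and Computer Simulation*, 12, 94–118, 2002.

[7] Ridder A. and R. Rubinstein, Minimum cross-entropy methods for rare event simulation, version of November 21, 2007. All numbering refers to this version.

## Appendix A

Lemma 2 of [7] states that, under Assumption 1,

$$\frac1{1-\theta}\le\psi'(\theta)\le\frac n{1-\theta}\qquad(0\le\theta<1).$$

The lower bound is used there to prove $\log c(\lambda)=o(Q(\gamma))$. That conclusion is correct, as we saw in Section 3.1, but the lower bound is not true in general. Our example is the Weibull distribution with shape parameter $1/2$. It has $Q(x)=\sqrt x$ and is subexponential [4], so it satisfies Assumption 1.

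**Lemma 2.** *Let $n=2$ and $Q(x)=\sqrt x$. Then $\psi'(\theta)<1/(1-\theta)$ for some values of $\theta$ arbitrarily close to $1$.*

*Proof.* Put $r(\theta)=(1-\theta)c(\theta)$, so that $(\log r)'(\theta)=\psi'(\theta)-1/(1-\theta)$. If the claim were false, $r$ would be nondecreasing on some interval $(\theta_0,1)$. We exclude this by showing that $\limsup_{\theta\uparrow1}r(\theta)\le2$, while $r(\theta)>2$ for all $\theta$ near $1$.

Let $b>2$. By B there is an $x_0$ such that $e^{Q(x)}\le b/\ell(x)$ for $x\ge x_0$. Splitting the expectation at $S=x_0$ and arguing as in (9) gives

$$c(\theta)\le e^{Q(x_0)}+\frac b{1-\theta}\qquad(0\le\theta<1).$$

As $b>2$ was arbitrary, $\limsup_{\theta\uparrow1}r(\theta)\le2$.

Next let $U$ and $V$ be the minimum and maximum of $Q(X_1)$ and $Q(X_2)$. Their joint density is $2e^{-u-v}$ on $0<u<v$, so

$$E_h[e^{\theta V}]=\frac2{1-\theta}-\frac2{2-\theta}\ge\frac2{1-\theta}-2.$$

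Moreover $Q(S)=\sqrt{U^2+V^2}\ge V+U^2/(3V)$. By Fatou's lemma and $e^x-1\ge x$,

$$\liminf_{\theta\uparrow1}\big(c(\theta)-E_h[e^{\theta V}]\big)\ge E_h\Big[e^V\frac{U^2}{3V}\Big]=\frac23\int_0^\infty u^2e^{-u}\int_u^\infty\frac{dv}v\,du=\infty.$$

Hence $c(\theta)>2/(1-\theta)$, that is $r(\theta)>2$, for all $\theta$ near $1$. $\square$
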